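\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}

\title{\LARGE \bf The Value of a Single Switch in Channel Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller uses one of several independent, statistically identical two-state Markov channels and pays for each change of channel. Wang, Nazarathy, and Taimre found the best ``call-gapping'' and ``cool-off'' policies when only the channel in use is observed, with explicit answers for two and for infinitely many channels. We give a short proof of their theorem. One identity assigns to the individual switches all the reward earned beyond that of a single channel. The critical switching cost is then immediate, and the two-channel case reduces to two linear equations and one concave function. The same identity proves their theorem on fully observed channels in a few lines, together with their conjecture that the policy found there is optimal for every finite number of channels.
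\end{abstract}

\section{Introduction}

A user of a resource whose quality fluctuates, such as a wireless link, can do better than average by keeping several copies and moving between them. Problems of this kind belong to the theory of restless bandits, which goes back to Whittle~\cite{W88}. How much is gained depends on what a move costs and on what is known about the idle copies.

Wang, Nazarathy, and Taimre~\cite{WNT} studied this tradeoff for $n$ two-state channels, each good for a fraction $\gamma$ of the time, with a cost $c$ per switch. Their main theorem concerns partial observation and two one-parameter families of policies. It says that within these families switching pays exactly when $c<\gamma^2$, and it gives the optimal parameter and reward for $n=2$ and $n=\infty$. Their proof cuts time into regenerative cycles, finds the mean length, good time, and number of switches of a cycle by summing three geometric series, and differentiates the resulting quotient. A companion theorem treats full observation, where the critical cost is $\gamma$. There the reward comes from a birth and death process, and optimality comes from the Bellman equation of a uniformized decision process. The latter is checked explicitly for $n=2$ and by computer algebra for $n\le 8$, and optimality for general $n$ is conjectured. We know of no other proof of either theorem.

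In this paper we derive both theorems from one observation. If no further switch is made, then starting on a good channel rather than a bad one yields $\gamma$ additional units of expected reward. It turns out that under \emph{any} policy each switch may be valued at this price, so the time spent on good channels never has to be computed from the policy's cycles. With full observation a switch can be aimed at a good channel, and is then worth $\gamma-c$. With partial observation, a switch back to a channel that was left in the bad state succeeds with probability at most $\gamma$, and so is worth at most $\gamma^2-c$. This explains both critical costs.

The tools are classical. The identity is an instance of Dynkin's formula, or of the rate conservation principle surveyed by Miyazawa~\cite{M94}. Accounting by means of a potential was used for restless bandits, including those with switching costs, by Guha, Munagala, and Shi~\cite{GMS10}. For $n=2$ we use the fact that successive sojourn times form a Markov chain, an idea used by Zhao, Krishnamachari, and Liu~\cite{ZKL08} for myopic sensing in discrete time without switching costs. The description of a sojourn as a fixed gap, possibly followed by an exponential time, is from~\cite{WNT}.

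Section~\ref{sec:model} sets out the model and the two theorems. Section~\ref{sec:full} proves the identity and settles full observation. Section~\ref{sec:partial} treats partial observation. Its last part covers $2<n<\infty$, a range included in the statement in~\cite{WNT} but not in the proof given there. We conclude in Section~\ref{sec:conclusion}.

\section{Model and Summary of Results}
\label{sec:model}

We use the normalization of~\cite{WNT}. The channel states $X_1(t),\ldots,X_n(t)$ are independent right-continuous Markov chains on $\{0,1\}$, with $0$ called bad and $1$ good. The initial states are arbitrary. Each chain moves from $0$ to $1$ at rate $1$ and from $1$ to $0$ at rate $1/\gamma-1$, where $\gamma\in(0,1)$. Thus $\P(X_i(t)=1)\to\gamma$, and
\[
p(t):=\P\big(X_i(t)=1\mid X_i(0)=0\big)=\gamma\,(1-e^{-t/\gamma}).
\]
A policy makes switches at times $T_1\le T_2\le\cdots$, each decided on the basis of the observations so far. Let $I(t)$ be the state of the channel in use and $N(t)$ the number of switches in $[0,t]$. We require $\E[N(t)]<\infty$. With a switching cost $c\ge0$, the average reward is
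\[
g=\liminf_{t\to\infty}\frac1t\,\E\Big[\int_0^t I(s)\,ds-c\,N(t)\Big].
\]
There are two information structures.
\begin{description}
\item[Full Observation (Case I):] All channels are seen at all times.
\item[Partial Observation (Case II):] Only the channel in use is seen.
\end{description}

{\bf Control policies:} The policy $\pi^{(s)}$ never switches, and has $g=\gamma$. In Case~I, the policy $\pi^{(a)}$ moves to a good channel whenever the channel in use is bad and a good one exists, and makes no other switches.

In Case~II the channels are visited in cyclic order, and a channel is left as soon as it is bad and a timer of length $\theta>0$ has expired. With $T_0=0$ and channel indices taken modulo $n$,
\begin{equation}
\label{eq:policy}
T_{k+1}=\inf\big\{t\ge\max(T_k,\,T_{k-r}+\theta):\ X_{k+1}(t)=0\big\},
\end{equation}
where the term $T_{k-r}+\theta$ is omitted for $k\le r$. \emph{Call-gapping}, $\pi^{(\tau)}$, has $\theta=\tau$ and $r=0$, so its timer runs from the latest switch. \emph{Cool-off}, $\pi^{(\sigma)}$, has $\theta=\sigma$ and $r=n-2$, so its timer runs from the moment the next channel was last left. The two families coincide for $n=2$. As in~\cite{WNT}, the label $n=\infty$ denotes the two-channel system in which the state of the channel entered is redrawn independently at each switch, being good with probability $\gamma$.

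We write $g(\theta)$ for the reward in either family, and we include both endpoints. The value $\theta=\infty$ stands for $\pi^{(s)}$. For $n=\infty$, the recursion \eqref{eq:policy} also defines a policy at $\theta=0$. For finite $n$ it would switch without end whenever all channels are bad, so $g(0)$ means $\lim_{\theta\downarrow0}g(\theta)$.

The following are Theorems~2.1 and~2.2 of~\cite{WNT}, except that the first is stated there with optimality among all policies only for $n=2$.

\begin{theorem}
\label{thm1}
In Case~I, for every finite $n\ge2$, the policy $\pi^{(a)}$ is optimal among all policies if $c<\gamma$, and $\pi^{(s)}$ is optimal among all policies if $c\ge\gamma$. The optimal reward is
\[
g^*=\begin{cases}
1-(1-\gamma)^n-c\,\dfrac{1-\gamma-(1-\gamma)^n}{\gamma}, & c<\gamma,\\[4pt]
\gamma, & c\ge\gamma.
\end{cases}
\]
\end{theorem}

\begin{theorem}
\label{thm2}
In Case~II with $2\le n\le\infty$, let $g_C^*$ and $g_D^*$ be the optimal rewards within the call-gapping family and the cool-off family respectively.

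If $c\ge\gamma^2$, then $\pi^{(s)}$ is optimal in both families and $g_C^*=g_D^*=\gamma$. If $c<\gamma^2$, then $g_C^*$ and $g_D^*$ exceed $\gamma$ and are attained at parameters $\tau^*,\sigma^*\in[0,\infty)$, and the following hold.
\begin{enumerate}
\item[(a)] For $n=\infty$, we have $\sigma^*=\tau^*=0$ and $g_C^*=g_D^*=1-c\,(1-\gamma)/\gamma^2$.
\item[(b)] For $n=2$, the parameter $\sigma^*=\tau^*$ is the unique non-negative root of
\begin{equation}
\label{eq:root}
e^{2\tau/\gamma}(\gamma^2-c)(\gamma-2)+2e^{\tau/\gamma}\gamma\big(\gamma-\tau(\gamma-1)\big)-\gamma(\gamma^2-c)=0,
\end{equation}
and
\begin{equation}
\label{eq:value}
g_C^*=g_D^*=\frac{A_1(\gamma,\tau^*)-c\,A_2(\gamma,\tau^*)}{A_3(\gamma,\tau^*)}
=\gamma+\frac{(1-\gamma)(\gamma^2-c)}{\gamma+(1-\gamma)\tau^*},
\end{equation}
where
\begin{align*}
A_1(\gamma,\tau)&=e^{2\tau/\gamma}\big((\tau-1)\gamma^3-(3\tau-2)\gamma^2+2\tau\gamma\big)-2e^{\tau/\gamma}\gamma^2(1-\gamma)^2\\
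&\qquad+2\gamma^4+(\tau-3)\gamma^3-\tau\gamma^2,\\
A_2(\gamma,\tau)&=(\gamma-1)\big(e^{2\tau/\gamma}(\gamma-2)+\gamma\big),\\
A_3(\gamma,\tau)&=\gamma^3+(\tau-2)\gamma^2-\tau\gamma-e^{2\tau/\gamma}\big(\gamma^3-(\tau+2)\gamma^2+3\tau\gamma-2\tau\big).
\end{align*}
When $c=0$ we have $\tau^*=0$, and the first quotient in \eqref{eq:value} is read as a limit.
\end{enumerate}
\end{theorem}

The last expression in \eqref{eq:value} is a by-product of our proof. The functions $A_i$ enter only at the end, when we match our formula with that of~\cite{WNT}.

\section{On the Value of a Switch and Optimality for Case~I}
\label{sec:full}

Let $\Delta_k\in\{-1,0,1\}$ be the state of the channel entered at the $k$th switch minus the state of the channel left, both taken at time $T_k$.

\begin{lemma}
\label{lem:identity}
In both cases, for every policy and every $t$,
\[
\Big|\,\E\int_0^t\big(I(s)-\gamma\big)\,ds-\gamma\,\E\sum_{k\le N(t)}\Delta_k\,\Big|\le\gamma.
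\]
Consequently,
\begin{equation}
\label{eq:identity}
g=\gamma+\liminf_{t\to\infty}\frac1t\,\E\sum_{k\le N(t)}(\gamma\Delta_k-c).
\end{equation}
\end{lemma}

\noindent{\bf Proof:}
The net change of $I$ over $[0,t]$ lies in $[-1,1]$. It is the sum of the $\Delta_k$ and of the jumps made by channels while they are in use. Since a policy cannot anticipate, the latter occur upwards at rate $1-I$ and downwards at rate $(1/\gamma-1)I$. Their expected sum is therefore
\[
\E\int_0^t\Big(1-I(s)-\big(\tfrac1\gamma-1\big)I(s)\Big)ds=-\frac1\gamma\,\E\int_0^t\big(I(s)-\gamma\big)\,ds.
\]
(Formally, integrate the predictable indicator that channel $i$ is in use just before time $s$ against the martingale $X_i(s)-\int_0^s(1-X_i(u)/\gamma)\,du$, and sum over $i$. For $n=\infty$ the redraws are counted in the $\Delta_k$ and not among the jumps.) Multiplying by $\gamma$ gives the result.
\hfill$\square$

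\medskip
\noindent{\bf Proof of Theorem~\ref{thm1}:}
If $c\ge\gamma$, no term of the sum in \eqref{eq:identity} is positive. Hence $g\le\gamma$, and $\pi^{(s)}$ attains this.

Let $c<\gamma$. Since $\Delta_k\le1$, we have $\gamma\Delta_k-c\le(1-c/\gamma)\,\gamma\Delta_k$. We insert this in \eqref{eq:identity}, apply the first part of the lemma, and then use $I(s)\le\max_iX_i(s)$:
\[
g\le\gamma+\Big(1-\frac c\gamma\Big)\liminf_{t\to\infty}\frac1t\,\E\int_0^t\big(I(s)-\gamma\big)\,ds
\le\gamma+\Big(1-\frac c\gamma\Big)\big(1-(1-\gamma)^n-\gamma\big).
\]
The right side is the stated $g^*$. Under $\pi^{(a)}$ every $\Delta_k$ equals $1$ and $I(s)=\max_iX_i(s)$, so both inequalities are equalities.
\hfill$\square$

\section{Sojourn Time Analysis for Case~II}
\label{sec:partial}

Consider a policy of the form \eqref{eq:policy}. Let ${\cal H}_k$ be the controller's information when it decides on the $k$th switch, before it sees the new channel. For finite $n$ and $k\ge n$, that channel was last seen, in the bad state, a time
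\[
a_k=T_k-T_{k-n+1}\ge\theta
\]
earlier. Everything observed since then concerns the other channels, which are independent of it. The channel being left is bad, so $\E[\Delta_k\mid{\cal H}_k]=p(a_k)$. For $n=\infty$ the same holds with $a_k=\infty$ and $p(\infty)=\gamma$. For finite $n$ we also put $a_k=\infty$ when $k<n$, since finitely many terms do not affect \eqref{eq:identity}. As $\{T_k\le t\}\in{\cal H}_k$, we obtain
\begin{equation}
\label{eq:ages}
g=\gamma+\liminf_{t\to\infty}\frac1t\,\E\sum_{k\le N(t)}\Big(\gamma^2\big(1-e^{-a_k/\gamma}\big)-c\Big).
\end{equation}

\medskip
\noindent{\bf Proof of Theorem~\ref{thm2} for $c\ge\gamma^2$:}
No term of the sum in \eqref{eq:ages} is positive, so $g\le\gamma$ for every $n$, and $\pi^{(s)}$ attains this.
\hfill$\square$

\medskip
From now on $c<\gamma^2$. For $n=2$ and $n=\infty$ the two families coincide, and a sojourn has length
\begin{equation}
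\label{eq:sojourn}
T_{k+1}-T_k=\tau+B_k\,\xi_k,\qquad k\ge1.
\end{equation}
Here $B_k$ is the state at time $T_k+\tau$ of the channel entered at $T_k$, and $\xi_k$ is an independent exponential time with mean $\gamma/(1-\gamma)$.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm2} for $n=\infty$:}
The sojourns are i.i.d.\ with $\E[B_k]=\gamma$, and every term in \eqref{eq:ages} equals $\gamma^2-c$. By the elementary renewal theorem, for $\tau\ge0$,
\[
g(\tau)=\gamma+\frac{\gamma^2-c}{\tau+\gamma^2/(1-\gamma)}.
\]
This exceeds $\gamma$ and is largest at $\tau=0$, where it equals $1-c\,(1-\gamma)/\gamma^2$.
\hfill$\square$

\medskip
For $n=2$ we write $q=e^{-\tau/\gamma}$ and introduce two positive functions of $\tau\ge0$,
\[
S=\frac12\Big(\frac{2-\gamma}{q}-\gamma q\Big),\qquad C=\frac12\Big(\frac{2-\gamma}{q}+\gamma q\Big).
\]
They behave like $\sinh$ and $\cosh$, in that $S'=C/\gamma$ and $C'=S/\gamma$. Also $S(0)=1-\gamma$ and $C(0)=1$.

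\begin{lemma}
\label{lem:two}
For $n=2$ and $\tau>0$ we have $g(\tau)=\gamma+v/w$, where
\[
v=\gamma^2-c-\frac{\gamma^2(1-\gamma)}{S},\qquad w=\tau+\frac{\gamma}{1-\gamma}-\frac{\gamma\,C}{S}>0.
\]
\end{lemma}

\noindent{\bf Proof:}
With two channels, $a_{k+1}$ is the sojourn \eqref{eq:sojourn}. For $k\ge2$ the channel entered at $T_k$ was bad at $T_k-a_k$, so
\[
\E[B_k\mid{\cal H}_k]=p(a_k+\tau)=\gamma\big(1-q\,e^{-a_k/\gamma}\big).
\]
Hence $(a_k)_{k\ge2}$ is a Markov chain. From every state it moves to the point $\tau$ with probability at least $1-\gamma$, so it has a unique stationary law and obeys the strong law of large numbers. In the stationary regime let $b=\E[B_k]$ and $m=\E[e^{-a_k/\gamma}]$. Since $\E[e^{-\xi_k/\gamma}]=1-1/(2-\gamma)$, the last display and \eqref{eq:sojourn} give
\[
b=\gamma(1-qm),\qquad m=q\Big(1-\frac{b}{2-\gamma}\Big).
\]
Eliminating $b$ yields $m=(1-\gamma)/S$. The mean term in \eqref{eq:ages} is thus $\gamma^2(1-m)-c=v$. Using $\gamma q=C-S$, the mean sojourn is
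\[
\tau+\frac{\gamma\,b}{1-\gamma}=\tau+\frac{\gamma^2}{1-\gamma}-\frac{\gamma^2q}{S}=w.
\]
By the strong law, $N(t)/t\to1/w$, and the sum in \eqref{eq:ages} divided by $t$ tends to $v/w$ almost surely. The expectations converge as well, because $N(t)\le1+t/\tau$.
\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm2} for $n=2$:}
We have $v'=\gamma(1-\gamma)\,C/S^2$ and $w'=C^2/S^2$. Therefore $g'=(v'w-vw')/w^2$ has the sign of
\[
\varphi(\tau):=\gamma(1-\gamma)\,w-C\,v=\gamma^2+\gamma(1-\gamma)\tau-(\gamma^2-c)\,C,
\]
in which the terms containing $1/S$ have cancelled. The left side of \eqref{eq:root} is exactly $2\varphi(\tau)/q$.

The function $\varphi$ is strictly concave, tends to $-\infty$, and has $\varphi(0)=c$. If $c>0$, it therefore has a single root $\tau^*$ in $[0,\infty)$, and is positive before it and negative after it. If $c=0$, then also $\varphi'(0)=0$, so $\varphi<0$ on $(0,\infty)$ and the single root is $\tau^*=0$. In both cases $\tau^*$ is the unique maximizer of $g$ on $[0,\infty)$.

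At $\tau^*$ we have $v/w=\gamma(1-\gamma)/C$. For $c>0$ this restates $\varphi(\tau^*)=0$, and for $c=0$ it is l'H\^opital's rule, as $v(0)=w(0)=0$. Substituting $C(\tau^*)=\gamma\big(\gamma+(1-\gamma)\tau^*\big)/(\gamma^2-c)$ gives the last expression in \eqref{eq:value}, which exceeds $\gamma$. Finally, collecting terms in the $A_i$ shows that
\begin{align*}
A_2&=2(1-\gamma)\,S/q,\\
A_3&=\tau A_2+\gamma^2(2-\gamma)(q^{-2}-1)=A_2\,w,\\
A_1&=\gamma A_3+\gamma^2A_2-2\gamma^2(1-\gamma)^2/q=\gamma A_3+A_2\,(v+c),
\end{align*}
so that $(A_1-cA_2)/A_3=\gamma+v/w=g(\tau)$ for every $\tau>0$.
\hfill$\square$

\medskip
The uniqueness of the root is deduced in~\cite{WNT} from the assertion that the left side of \eqref{eq:root} decreases in $\tau$. Its derivative at $0$ is $2c(2-\gamma)/\gamma$, so this fails near $0$ when $c>0$. The concavity of $\varphi$ takes the place of that step.

\subsection*{Intermediate Numbers of Channels}

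For $2<n<\infty$ and $c<\gamma^2$, the theorem asserts that an optimal parameter exists and improves on $\pi^{(s)}$. We treat both families at once. The improvement follows directly from \eqref{eq:ages}, while existence needs a routine continuity argument.

\begin{lemma}
\label{lem:cont}
For finite $n$, the function $g(\theta)$ is continuous on $(0,\infty)$.
\end{lemma}

\noindent{\bf Proof:}
Fix $L>0$ and let $\theta<L$. Call $jL$, for $j=1,2,\ldots$, an \emph{epoch} if all channels are good throughout $[(j-1)L,jL]$. No switch occurs in such an interval, so at an epoch all timers have expired. Up to a cyclic relabelling, the system then starts afresh with all channels good. Let $Z$ be the time from such a start to the next epoch. It does not depend on $\theta$, and it has a geometric tail because, whatever the state at $jL$, the chance that $(j+2)L$ is an epoch is bounded below. Let $Y(\theta)$ be the net reward in $[0,Z]$. Since $a_k\ge\theta$,
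\begin{equation}
\label{eq:upper}
N(t)\le(n-1)(1+t/\theta),
\end{equation}
and so $|Y(\theta)|\le Z+c(n-1)(1+Z/\theta)$. The renewal reward theorem~\cite[Chap.~VI]{A03} gives $g(\theta)=\E[Y(\theta)]/\E[Z]$. By dominated convergence it suffices to show that $Y$ is almost surely continuous at each fixed $\theta_0\in(0,L)$.

At $\theta_0$, every $T_k$ and every maximum in \eqref{eq:policy} with $k\ge1$ equals a downward jump time of some channel plus a non-negative integer multiple of $\theta_0$. Almost surely no upward jump time has this form, since the difference of two distinct jump times has no atoms. The map $s\mapsto\inf\{t\ge s:X_i(t)=0\}$ is continuous except at the upward jumps of $X_i$. By induction, each $T_k$ is therefore continuous at $\theta_0$. No $T_k$ equals $Z$, so $N(Z)$ is constant near $\theta_0$, and $Y$ is continuous at $\theta_0$.
\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm2} for $2<n<\infty$:}
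By \eqref{eq:policy}, if the channel in use at time $s$ is bad at time $s+\theta$, then a switch occurs in $(s,s+\theta]$. This applies in particular when all channels are bad at $s+\theta$. Taking $s=0,\theta,2\theta,\ldots$ gives
\begin{equation}
\label{eq:lower}
\liminf_{t\to\infty}\frac{\E[N(t)]}{t}\ge\frac{(1-\gamma)^n}{\theta}.
\end{equation}
For large $\theta$, every term in \eqref{eq:ages} is at least $\gamma^2(1-e^{-\theta/\gamma})-c>0$. Thus $g(\theta)>\gamma$ for large $\theta$ by \eqref{eq:lower}, while $g(\theta)\to\gamma$ as $\theta\to\infty$ by \eqref{eq:upper}.

If $c>0$, then $g(\theta)\le1-c\,(1-\gamma)^n/\theta\to-\infty$ as $\theta\downarrow0$. By Lemma~\ref{lem:cont}, $g$ attains its maximum in $(0,\infty)$, and this maximum exceeds $\gamma$.

If $c=0$, then $g(\theta)\le1-(1-\gamma)^n$, because $I\le\max_iX_i$. A channel that stays bad is left within time $\theta$, so $I(t)=\max_iX_i(t)$ for $t\ge n\theta$ unless some channel jumps in $[t-n\theta,t]$. That event has probability at most $n^2\theta/\gamma$. Hence $g(0)=1-(1-\gamma)^n>\gamma$, and $\theta=0$ is optimal.
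\hfill$\square$

\section{Conclusion and Extensions}
\label{sec:conclusion}

Both theorems rest on the fact that the drift of a two-state chain is an affine function of its state, which is also the reward rate. A switch can therefore be given the value $\gamma\Delta_k-c$, whatever the policy and whatever is observed. The information structure matters only through the chance that a switch lands on a good channel.

In Case~I this is enough to prove optimality among all policies. In Case~II we have optimized only within the call-gapping and cool-off families. We have not addressed the conjecture of~\cite{WNT} that call-gapping is optimal among all policies for $n=2$, nor the explicit value of the best parameter for $2<n<\infty$ and $0<c<\gamma^2$. Since \eqref{eq:identity} holds for every policy, it may be useful for these questions too.

\begin{thebibliography}{9}

\bibitem{A03}
S.~Asmussen.
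\emph{Applied Probability and Queues}, 2nd edition. Springer, 2003.

\bibitem{GMS10}
S.~Guha, K.~Munagala, and P.~Shi.
Approximation algorithms for restless bandit problems.
\emph{Journal of the ACM}, 58(1), 2010. arXiv:0711.3861.

\bibitem{M94}
M.~Miyazawa.
Rate conservation laws: a survey.
\emph{Queueing Systems}, 15:1--58, 1994.

\bibitem{WNT}
J.~Wang, Y.~Nazarathy, and T.~Taimre.
The value of information and efficient switching in channel selection.
\emph{Probability in the Engineering and Informational Sciences}, published online 2022. We refer to the version at arXiv:2101.03888.

\bibitem{W88}
P.~Whittle.
Restless bandits: activity allocation in a changing world.
\emph{Journal of Applied Probability}, 25A:287--298, 1988.

\bibitem{ZKL08}
Q.~Zhao, B.~Krishnamachari, and K.~Liu.
On myopic sensing for multi-channel opportunistic access: structure, optimality, and performance.
\emph{IEEE Transactions on Wireless Communications}, 7(12):5431--5440, 2008. arXiv:0712.0035.

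\end{thebibliography}

\end{document}
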